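# Passivity enforcement with a Hamiltonian eigenvalue margin: sharp approximation orders for output perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fazzi, Guglielmi and Lubich enforce passivity by seeking the nearest system whose Hamiltonian eigenvalues keep a distance $\delta$ from the imaginary axis. We determine the order in $\delta$ to which this problem can be solved globally in polynomial time. We treat the positive real case, for stable controllable systems with positive definite $D+D^\top$, with perturbations of the output matrix measured in the Gramian norm. For one port, a semidefinite program has error $O(\delta^4)$, whereas error $O(\delta^{4+\theta})$ is NP-hard to attain for every $\theta>0$. For two or more ports the sharp exponent is $2$, and approximating the distance within a factor exponential in the state dimension is also NP-hard. In these hardness results $\delta$ is part of the input and is written in binary. Without any complexity assumption, the same exponents describe how far the feasible set can be from convex. We also construct two-port problems with exponentially many poor local minimizers.

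**Key words.** passivity enforcement, Hamiltonian matrix, matrix nearness problem, semidefinite programming, NP-hardness

**AMS subject classifications.** 93B40, 93B60, 15A18, 90C22, 68Q17

## 1. Introduction

### 1.1. Preliminaries

Let $\dot x=Ax+Bu$, $y=Cx+Du$ be a real system with $n$ states and $m$ ports, that is, $m$ inputs and $m$ outputs. We assume that $(A,B)$ is controllable, that $A$ is asymptotically stable, and that $T=D+D^\top$ is positive definite. After scaling time and output, the system is *normalized*: all eigenvalues of $A$ have real part at most $-1$, and the smallest eigenvalue of $T$ is $1$.

Strict positive realness is equivalent to the absence of imaginary eigenvalues of the Hamiltonian matrix

$$
M(C)=\begin{pmatrix}A&0\\0&-A^\top\end{pmatrix}-\begin{pmatrix}B\\-C^\top\end{pmatrix}T^{-1}\begin{pmatrix}C&B^\top\end{pmatrix};
$$

see [4, 9]. Only $C$ will be perturbed. We use the norm $\|C\|^2=\operatorname{tr}(CG_cC^\top)$, where $G_c$ is the controllability Gramian. This is the $H_2$ norm of $H_C(\lambda)=C(\lambda I-A)^{-1}B$.

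### 1.2. Objective

For $\delta>0$ we set

$$
\mathcal F_\delta=\{C' : M(C')\text{ has no eigenvalue with }|\operatorname{Re}\lambda|<\delta\},
\qquad
\varepsilon_\delta=\min_{C'\in\mathcal F_\delta}\|C'-C\|. \tag{1.1}
$$

This is Problem 1 of Fazzi, Guglielmi & Lubich [7], in the positive real case and for their guiding choice of metric. They compute locally optimal solutions by a two-level iteration. Under regularity assumptions they prove that the optimized margin at perturbation size $\varepsilon$ behaves like $\gamma\sqrt{\varepsilon-\widehat\varepsilon}$, so that a margin $\delta$ costs about $\delta^2/\gamma^2$. They suggest several starting values as a protection against local optima.

We ask how far these guarantees can be improved. *To which order in $\delta$ can an efficient algorithm solve (1.1), globally and without regularity assumptions?*

Without the margin the problem is convex; see Coelho, Phillips & Silveira [6] and Nicodemus, Voigt, Gugercin & Unger [13]. Any difficulty in (1.1) is therefore caused by the margin. Henrion, Šebek & Kučera [11] and Ait Rami & Henrion [2] obtained convex inner approximations of sets of stable polynomials by requiring a positive real part. Our convex restriction uses the same principle, and the new point is its fourth-order accuracy.

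Blondel & Tsitsiklis [3] proved that stabilization with bounded gains is NP-hard. Unrestricted static output feedback was recently shown to be NP-hard by Löfberg [12] and by Ahmadi, Chaudhry, Narang & Tang [1]. These reductions encode the instance in the set of admissible perturbations. That freedom is absent from (1.1), where every output perturbation is allowed and $(A,B)$ determines the metric. To our knowledge, no earlier work determines the attainable order in $\delta$.

### 1.3. Recap: the Popov function

We put

$$
\Phi_C(z)=T+H_C(\mathrm iz)+H_C(-\mathrm iz)^\top ,
$$

so that $\Phi_C(\bar z)=\Phi_C(z)^*$. The passive systems form the convex set $\mathcal P$ of all $C$ with $\Phi_C(x)\succeq0$ for real $x$. We write $\varepsilon_0$ for the distance from $C$ to $\mathcal P$. A Schur complement gives

$$
\det(\mathrm izI-M(C))\det T=\det(\mathrm izI-A)\det(\mathrm izI+A^\top)\det\Phi_C(z). \tag{1.2}
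$$

Hence, for a normalized system and $0<\delta<1$,

$$
C\in\mathcal F_\delta\iff \det\Phi_C(z)\ne0\ \text{ for }|\operatorname{Im}z|<\delta. \tag{1.3}
$$

Since $\Phi_C(\infty)=T$, we have $0\in\mathcal F_\delta\subset\mathcal P$. The stable and antistable parts of $\Phi_C$ are orthogonal, and so

$$
\|C\|^2=\frac1{4\pi}\int_{\mathbb R}\|\Phi_C(x)-T\|_F^2\,dx. \tag{1.4}
$$

### 1.4. Main results and outline of the approach

We compare (1.1) with the convex problem

$$
\varepsilon_\delta^{\rm cvx}=\min_{C'\in\mathcal K_\delta}\|C'-C\|,\qquad
\mathcal K_\delta=\{C':\Phi_{C'}(x+\mathrm i\delta)+\Phi_{C'}(x-\mathrm i\delta)\succeq0\ \text{ for all }x\in\mathbb R\}.
$$

**Theorem 1.1.** *For a normalized system and $0<\delta\le1/(16n)$ we have $\mathcal K_\delta\subset\mathcal F_\delta$ and, with an absolute constant $c$,*

$$
\varepsilon_0\le\varepsilon_\delta\le\varepsilon^{\rm cvx}_\delta\le\varepsilon_0+c\,n^{5/2}\|C\|^2\delta^2 .
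$$

*If $m=1$, then also*

$$
\varepsilon^{\rm cvx}_\delta\le\varepsilon_\delta+c\,n^{9/2}\|C\|(1+\|C\|)\,\delta^4 .
$$

*For rational data, a matrix in $\mathcal K_\delta$ within distance $\varepsilon_\delta^{\rm cvx}+2^{-j}$ of $C$ can be computed in time polynomial in $j$ and the input length.*

Unless P = NP, neither exponent can be improved, even with exponentially large constants. We write $e_1=4$, and $e_m=2$ for $m\ge2$.

**Theorem 1.2.** *Fix $m\ge1$, $\theta>0$ and a polynomial $p$. Let the input be a normalized non-passive $m$-port system with $\|C\|\le n$ and a margin $0<\delta\le1/(16n)$, all given by rational numbers in binary.*

*(a) It is NP-hard to compute $\varepsilon_\delta$ with additive error at most $2^{p(n)}\delta^{e_m+\theta}$.*

*(b) For $m\ge2$ it is NP-hard to approximate $\varepsilon_\delta$ within the factor $2^{p(n)}$.*

*Both statements hold with $D=\frac12I$ and with pairs $(A,B)$ that depend only on $m$ and $n$ and have all poles at $-1$.*

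For one port, convex optimization thus goes two orders beyond the $\delta^2$ term of the square-root law. With a second port, the problem is already intractable at the order of that term. The next result needs no complexity assumption.

**Theorem 1.3.** *(a) For every $m$ there are normalized $A,B,D$ and $c>0$ such that, for all small $\delta$, every convex set has Hausdorff distance at least $c\,\delta^{e_m}$ from $\mathcal F_\delta\cap\{\|C\|\le n\}$.*

*(b) For every $d\ge2$ there are a normalized non-passive two-port system with $n=28d$ and a margin $\delta>0$ for which (1.1) has at least $2^d-1$ local minimizers whose distance to $C$ exceeds $2^n\varepsilon_\delta$.*

For the lower bounds we place four eigenvalues near each of $d$ frequencies, in such a way that the margin forces a binary choice at each. The frequencies are clustered. The Gramian norm then charges heavily for one divided difference, and this divided difference is a subset sum.

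Two ingredients have precedents. Löfberg [12] places polynomials of low degree at separate frequencies and tracks their zeros by Rouché's theorem. Chen, Ge, Wang & Ye [5] encode a partition problem by concave penalties and a least-squares term.

Our hard systems depend on $\delta$, and $\delta$ is exponentially small. The results therefore do not conflict with the asymptotics of [7] for a fixed system. We do not claim strong NP-hardness, and we do not treat the bounded real case.

### 1.5. Contents

Section 2 proves Theorem 1.1. Section 3 prepares the lower bounds. Sections 4 and 5 give the constructions for one port and for several ports. Section 6 derives Theorems 1.2 and 1.3.

## 2. The convex restriction and its error

In this section $\rho=1/(4n)$ and $0<\delta\le\rho/4$.

### 2.1. Recap: growth of rational functions

**Lemma 2.1.** *Let $f$ be a proper scalar rational function whose denominator divides $\det(\lambda I-A)$. Then $|f(\lambda)|\le2\sup_{x\in\mathbb R}|f(\mathrm ix)|$ for $\operatorname{Re}\lambda\ge-\rho$. Moreover,*

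$$
\|\Phi_C(z)-T\|_F\le4\sqrt{2n}\,\|C\|\qquad\text{for }|\operatorname{Im}z|\le\rho. \tag{2.1}
$$

*Proof.* Let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A$, and let $b_j(\lambda)=(\lambda+\bar\alpha_j)/(\lambda-\alpha_j)$. Apply the maximum principle to $f$ in the right half-plane and to $f/(b_1\cdots b_n)$ in the left half-plane. The first claim follows because

$$
|b_1\cdots b_n|\le\Big(\frac{1+\rho}{1-\rho}\Big)^n\le e^{2/3}<2\qquad\text{for }-\rho\le\operatorname{Re}\lambda\le0 .
$$

The $n$ functions $\sqrt{2|\operatorname{Re}\alpha_j|}\,(\lambda-\alpha_j)^{-1}b_1\cdots b_{j-1}$ are orthonormal in $H_2$ and bounded by $\sqrt2$ on the imaginary axis. Each entry of $H_C$ lies in their span, so it is bounded there by $\sqrt{2n}$ times its $H_2$ norm. The first claim now gives (2.1). $\square$

### 2.2. A fourth-order inequality

The following lemma is the source of the exponent $4$.

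**Lemma 2.2.** *Let $w$ be analytic with $|w|\le S$ on $|\zeta|\le\rho$, and let all its zeros there satisfy $\operatorname{Im}\zeta\le-\delta$. Then*

$$
\operatorname{Re}\big(w(\mathrm i\delta)\overline{w(-\mathrm i\delta)}\big)\ge-225\,S^2(\delta/\rho)^4 .
$$

*Proof.* With $w_\pm=\frac12\big(w(\mathrm i\delta)\pm w(-\mathrm i\delta)\big)$, the left-hand side equals $|w_+|^2-|w_-|^2$. Interpolation at $\pm\mathrm i\delta$ gives

$$
w(\zeta)=w_++\frac{\zeta}{\mathrm i\delta}\,w_-+(\zeta^2+\delta^2)g(\zeta),\qquad
g(\zeta)=\frac1{2\pi\mathrm i}\oint_{|t|=\rho}\frac{w(t)\,dt}{(t-\zeta)(t^2+\delta^2)} . \tag{2.2}
$$

For $|\zeta|\le2\delta$ we have $|g(\zeta)|\le\Gamma:=3S/\rho^2$. It suffices to show that $|w_-|^2-|w_+|^2\le25\Gamma^2\delta^4$. We may therefore assume $|w_-|>|w_+|$ and $|w_-|>5\Gamma\delta^2$.

The linear part of (2.2) then has a zero in $|\zeta|<\delta$. On $|\zeta|=2\delta$ its modulus exceeds $|w_-|$, while the remainder is at most $5\Gamma\delta^2$. By Rouché's theorem, $w$ has a zero $\zeta_0$ with $|\zeta_0|<2\delta$.

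Put $t=|\zeta_0+\mathrm i\delta|/\delta$. The condition $\operatorname{Im}\zeta_0\le-\delta$ says that $|\zeta_0|^2\ge\delta^2(1+t^2)$. We also have $|\zeta_0^2+\delta^2|\le3\delta^2t$. Evaluating (2.2) at $\zeta_0$ and using the Cauchy–Schwarz inequality, we obtain

$$
(1+t^2)|w_-|^2\le\big(|w_+|+3\Gamma\delta^2t\big)^2\le(1+t^2)\big(|w_+|^2+9\Gamma^2\delta^4\big).\qquad\square
$$

### 2.3. Proof of Theorem 1.1

Let $C'\in\mathcal K_\delta$ and $0\neq v\in\mathbb C^m$. The harmonic function $\operatorname{Re}v^*\Phi_{C'}(z)v$ is nonnegative on the lines $\operatorname{Im}z=\pm\delta$ and tends to $v^*Tv>0$ at infinity. It is therefore positive between these lines, and (1.3) gives $\mathcal K_\delta\subset\mathcal F_\delta$.

For the error bounds we use $\Phi_{C'/(1+t)}=(\Phi_{C'}+tT)/(1+t)$. It shows that $C'/(1+t)\in\mathcal K_\delta$ whenever $t\ge0$ and

$$
\tfrac12\big(\Phi_{C'}(x+\mathrm i\delta)+\Phi_{C'}(x-\mathrm i\delta)\big)\succeq-tI\qquad\text{for all }x\in\mathbb R. \tag{2.3}
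$$

This moves $C'$ by at most $t\|C'\|$. A point $C'$ of $\mathcal P$ or $\mathcal F_\delta$ nearest to $C$ satisfies $\|C'\|\le2\|C\|$, since both sets contain $0$. It remains to bound $t$.

If $C'\in\mathcal P$, expand the left-hand side of (2.3) about $x$. The constant term is positive semidefinite, and the odd terms cancel. By (2.1) and Cauchy's estimates, (2.3) holds with $t=c\,n^{5/2}\|C'\|\delta^2$.

If $m=1$ and $C'\in\mathcal F_\delta$, let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M(C')$ with real part at least $\delta$. The real rational function $W(\lambda)=\prod_j(\lambda-\mu_j)/\det(\lambda I-A)$ satisfies $\Phi_{C'}(z)=W(\mathrm iz)W(-\mathrm iz)$ by (1.2). For real $x$ put $w(\zeta)=W(\mathrm i(x+\zeta))$. Its zeros have $\operatorname{Im}\zeta\le-\delta$, and

$$
\Phi_{C'}(x+\mathrm i\delta)=w(\mathrm i\delta)\overline{w(-\mathrm i\delta)} .
$$

Lemma 2.1 gives $|w|^2\le4(1+4\sqrt{2n}\|C'\|)$ on $|\zeta|\le\rho$. By Lemma 2.2, (2.3) holds with $t=c\,n^{9/2}(1+\|C'\|)\delta^4$. This proves both estimates.

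Finally, $\mathcal K_\delta$ contains the ball $\|C'\|\le1/(4\sqrt{2n})$ by (2.1). Membership of a rational matrix in $\mathcal K_\delta$ can be decided in polynomial time. Indeed, it is a sign condition on the coefficients of the characteristic polynomial of the defining Hermitian matrix, and these are rational functions of the single variable $x$. The ellipsoid method for convex bodies given by a membership test [10, Section 4.3] applies to the intersection of $\mathcal K_\delta$ with a large ball. A small contraction towards $0$ makes its output exactly feasible. $\square$

**Remark 2.3.** The condition $C'\in\mathcal K_\delta$ states that $D+\frac12\big(H_{C'}(\lambda+\delta)+H_{C'}(\lambda-\delta)\big)$ is positive real. This system has the state matrix $\operatorname{diag}(A-\delta I,A+\delta I)$. By the strict Kalman–Yakubovich–Popov lemma [14], $\varepsilon_\delta^{\rm cvx}$ is the value of a semidefinite program whose passivity constraint has order $2n+m$.

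## 3. Encoding subset sums at clustered frequencies

### 3.1. Conventions

We reduce from the NP-complete problem Subset Sum [8]. Given positive integers $a_1,\dots,a_d,b$ with $d\ge2$, it asks whether $\sum_k a_k\sigma_k=b$ for some $\sigma\in\{0,1\}^d$. Let $L$ be the length of the instance. The state dimension $n$ will be a fixed multiple of $d$. We use parameters

$$
h>0,\qquad \tau=\sqrt h,\qquad 0<\eta\le h^n .
$$

The letter $K$ and the constants in $O(\cdot)$ denote numbers between $1$ and $2^{\operatorname{poly}(L)}$. The polynomial may change from line to line, but it never depends on the instance, on $h$ or on $\eta$. For polynomials, $O(\cdot)$ refers to the coefficients.

Only finitely many such bounds occur. We can thus fix a polynomial $p_0$ such that, for $h\le2^{-p_0(L)}$, the number $h^{1/4}$ is negligible compared with every $1/K$ below. We assume this inequality throughout.

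Let $\omega(y)=\prod_{k=1}^d(y-k)$ and $\omega_k=\omega'(k)$, and let $\ell_k$ be the Lagrange basis polynomials for the nodes $1,\dots,d$. We will use monic polynomials

$$
V=\omega^{2j}+\sum_kv_k\ell_k^2,\qquad j\in\{1,3\},\quad 1/K\le v_k\le K. \tag{3.1}
$$

They satisfy $V(k)=v_k$. Since $\sum_k\ell_k=1$, we have $V\ge1/K$ on $\mathbb R$. The coefficients and zeros of $V$ are $O(1)$, so the zeros have distance at least $1/K$ from $\mathbb R$.

### 3.2. The system and the metric

Let $(A_\nu,B_\nu)$ be the controllable companion pair of $(\lambda+1)^\nu$. We take

$$
A=I_m\otimes A_\nu,\qquad B=I_m\otimes B_\nu,\qquad D=\tfrac12I,\qquad n=m\nu .
$$

For $m=1$, the map $C\mapsto(1+z^2)^\nu(\Phi_C(z)-1)$ is injective by (1.4). It is therefore a bijection onto the real polynomials of degree less than $\nu$ in $z^2$. Applying this to each entry shows that, for general $m$, every real symmetric matrix of such polynomials equals $(1+z^2)^\nu(\Phi_C(z)-I)$ for some $C$.

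We use the variable $y=(z^2-1)/h$. Since $h\operatorname{Im}y=2\operatorname{Re}z\operatorname{Im}z$,

$$
|\operatorname{Im}z|=\tfrac12h\,|\operatorname{Im}y|\,(1+O(h))\qquad\text{for }y=O(1). \tag{3.2}
$$

Let $q=d-1$ or $q=2d-1$, with $q<\nu$. For a real polynomial $u(y)$ of degree less than $\nu$, let $\partial u$ be its divided difference of order $q$ at $1,\dots,d$, with each node taken once or twice, respectively. In view of (1.4) we define the Euclidean norm

$$
|u|_h^2=\frac{h^{2q}}{4\pi}\int_{\mathbb R}\frac{u\big((x^2-1)/h\big)^2}{(1+x^2)^{2\nu}}\,dx .
$$

**Lemma 3.1.** *We have $|\partial u|\le K|u|_h$, and the coefficients of $u$ are $O(h^{-q}|u|_h)$. If $\deg u\le q$ and $u=O(1)$, then $|u|_h\le K(|\partial u|+h)$.*

*Proof.* In the inner product of (1.4), the Gram matrix of the functions $(x^2-1)^j/(1+x^2)^\nu$, $0\le j<\nu$, is positive definite and has rational entries of polynomial length. For $u=\sum_j u_jy^j$ this gives

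$$
K^{-1}|u|_h\le\max_j h^{q-j}|u_j|\le K|u|_h .
$$

The divided difference $\partial u$ is a combination of the $u_j$ with $j\ge q$, with weights $O(1)$. It equals $u_q$ if $\deg u\le q$. All claims follow. $\square$

**Lemma 3.2.** *Let $f$ be a monic polynomial of degree $j\le n$ with zeros in $|\xi|\le R-1$. Let $\tilde f$ be analytic with $\tilde f-f=O(h^j)$ on $|\xi|\le R$. Then $\tilde f$ has exactly $j$ zeros in this disc, and they can be paired with those of $f$ at distances $O(h)$.*

*Proof.* Outside the discs of radius $Kh$ about the zeros of $f$ we have $|f|\ge(Kh)^j>|\tilde f-f|$, for a suitable $K$. Apply Rouché's theorem to each component of the union of these discs. $\square$

## 4. One port: a gap of order $\delta^4$

In this section $m=1$, $n=\nu=6d$, $q=2d-1$ and $\delta=h\eta/2$.

### 4.1. A quartic with two optimal slopes

For real $r,s$ let

$$
F(\xi)=\big((\xi-\sqrt3)^2+1\big)^2,\qquad F_{r,s}(\xi)=F(\xi)+r\xi+s,\qquad r_*=\frac{32}{3\sqrt3}.
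$$

Among the $F_{r,s}$ without zeros in $|\operatorname{Im}\xi|<1$, the least value of $s$ is $0$, and it is attained exactly for $r=0$ and $r=r_*$. We need a quantitative form of this fact.

**Lemma 4.1.** *(a) If $r,s=O(1)$ and all zeros of $F_{r,s}$ satisfy $|\operatorname{Im}\xi|\ge1-O(h)$, then*

$$
s\ge K^{-1}\operatorname{dist}(r,\{0,r_*\})^2-Kh. \tag{4.1}
$$

*(b) For $\sigma\in\{0,1\}$ there are $r=\sigma r_*+O(\tau)$ and $s=O(\tau)$ such that all zeros of $F_{r,s}$ satisfy $|\operatorname{Im}\xi|^2\ge1+\tau$.*

*Proof.* In the variable $\zeta=\xi-\sqrt3$, the quartic has no cubic term. If it has no real zeros, then

$$
F_{r,s}=\big((\zeta-a)^2+1+\beta_1\big)\big((\zeta+a)^2+1+\beta_2\big)
$$

with $a\ge0$ and $\beta_1,\beta_2>-1$. By comparison of coefficients, this identity is equivalent to

$$
\beta_1+\beta_2=2a^2,\qquad r=4a^3-4a\beta_2,\qquad s=a^2(2-\sqrt3a)^2+\beta_1\beta_2+4\sqrt3\,a\beta_2 . \tag{4.2}
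$$

In (a) we have $a,\beta_i=O(1)$ and $\beta_i\ge-O(h)$. Hence

$$
s\ge a^2(2-\sqrt3a)^2+4\sqrt3\,a|\beta_2|-O(h).
$$

The values of $4a^3$ at $a=0$ and $a=2/\sqrt3$ are $0$ and $r_*$. Therefore

$$
\operatorname{dist}(r,\{0,r_*\})\le K\big(a|2-\sqrt3a|+a|\beta_2|\big).
$$

Squaring and using $a|\beta_2|=O(1)$ gives (4.1).

For (b), use (4.2) with $a^2=\beta_1=\beta_2=\tau$ if $\sigma=0$, and with $a^2=\frac43$, $\beta_1=\frac83-\tau$, $\beta_2=\tau$ if $\sigma=1$. $\square$

### 4.2. The feasible set near a reference system

Take $V$ from (3.1) with $j=1$ and $v_k=a_k/\omega_k^2$. Put

$$
P_*(y)=V(y)\prod_{k=1}^d\eta^4F\Big(\frac{y-k}{\eta}\Big),\qquad P_u=P_*+\eta^3u\quad(\deg u<n).
$$

These polynomials are monic of degree $n$. Define $C(u)$ by

$$
\Phi_{C(u)}(z)=h^nP_u(y)/(1+z^2)^n .
$$

Every output matrix has this form, and

$$
\|C(u)-C(\tilde u)\|=\kappa\,|u-\tilde u|_h,\qquad\kappa=\eta^3h^{n-q}. \tag{4.3}
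$$

With $c_k=V(k)\omega_k^4=a_k\omega_k^2$, we introduce the linear functionals

$$
r_k(u)=u'(k)/c_k,\qquad s_k(u)=u(k)/(\eta c_k).
$$

For $\xi=O(1)$ we have $P_*(k+\eta\xi)=\eta^4c_k(F(\xi)+O(\eta))$. In particular, for every $u$,

$$
P_u(k)=\eta^4c_k\big(16+s_k+O(\eta)\big). \tag{4.4}
$$

If $|u|_h=O(1)$, then Taylor's formula, Lemma 3.1 and $\eta h^{-q}\le h^4$ give

$$
\frac{P_u(k+\eta\xi)}{\eta^4c_k}=F_{r_k,s_k}(\xi)+O(h^4)\qquad\text{for }\xi=O(1). \tag{4.5}
$$

Since $\partial u$ is the sum of the residues of $u/\omega^2$, we also have

$$
\partial u=\sum_ka_kr_k+O\Big(\eta\sum_k|s_k|\Big). \tag{4.6}
$$

**Lemma 4.2.** *(a) If $C(u)\in\mathcal F_\delta$, then $s_k\ge-17$ for all $k$. If in addition $|u|_h=O(1)$ and $s_k=O(1)$, then $(r_k,s_k)$ satisfies (4.1).*

*(b) For every $\sigma\in\{0,1\}^d$ there is $u_\sigma=O(1)$ of degree at most $q$ with $C(u_\sigma)\in\mathcal F_\delta$, $r_k=\sigma_kr_*+O(\tau)$ and $s_k=O(\tau)$.*

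*Proof.* (a) Feasibility makes $P_u$ positive near each node on the real line, so (4.4) gives $s_k\ge-17$. Positivity in (4.5) at $\xi=\pm1$ gives $r_k=O(1)$. By Lemma 3.2, each zero of $F_{r_k,s_k}$ lies within $O(h)$ of a zero of $\xi\mapsto P_u(k+\eta\xi)$. The latter satisfies $|\operatorname{Im}\xi|\ge1-O(h)$ by (1.3) and (3.2). Thus Lemma 4.1(a) applies.

(b) Choose $(r_k,s_k)$ by Lemma 4.1(b), and obtain $u_\sigma$ by Hermite interpolation. Then $|u_\sigma|_h=O(1)$. By (4.5) and Lemma 3.2, $P_{u_\sigma}$ has four zeros within $O(\eta)$ of each node, and they satisfy $|\operatorname{Im}y|\ge\eta(1+\tau/4)$.

Since $P_{u_\sigma}=V\omega^4+O(h^n)$, the remaining $2d$ zeros lie within $O(h)$ of zeros of $V$. They therefore satisfy $|\operatorname{Im}y|\ge1/K$. By (3.2) and $\tau=\sqrt h$, all zeros have $|\operatorname{Im}z|\ge\delta$. $\square$

### 4.3. The non-passive system

We now choose $C$ so that the squared distance to it contains the sum of the $s_k$. Let $\Lambda(u)=\sum_ks_k(u)$, and let $g$ be the polynomial that represents $\Lambda$ in the inner product of $|\cdot|_h$. Put

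$$
v(y)=r_*b\,y^q,\qquad C=C(v-g).
$$

By (4.3),

$$
\|C(u)-C\|^2=\kappa^2\big(J_0+J(u)\big),\qquad J(u)=|u-v|_h^2+2\Lambda(u),\qquad J_0=|g|_h^2-2\Lambda(v). \tag{4.7}
$$

**Proposition 4.3.** *This system is non-passive, and $\|C\|\le n/\sqrt2+O(h)$. If the Subset Sum instance is solvable, then $\varepsilon_\delta\le\kappa\sqrt{J_0+K\tau}$. Otherwise $\varepsilon_\delta\ge\kappa\sqrt{J_0+1/K}$. The second bound exceeds the first by at least $h^n\delta^4$.*

*Proof.* Lemma 3.1 bounds the norm of $\Lambda$ from above, and testing with $u=1$ bounds it from below. We obtain

$$
K^{-1}\eta^{-1}h^{-q}\le|g|_h\le K\eta^{-1}h^{-q}.
$$

Since $\Lambda(v)=O(\eta^{-1})$, it follows that $1\le J_0\le K\eta^{-2}h^{-2q}$ and that $\Lambda(v-g)=\Lambda(v)-|g|_h^2<-17d$. By (4.4), $\Phi_C$ is negative at one of the nodes.

Next, $h^nP_*(y)=(z^2-1)^n+O(h)$ as a polynomial in $z^2$, and $\kappa|v-g|_h=O(h)$. The bound on $\|C\|$ follows from (1.4) and

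$$
\Big|1-\Big(\frac{x^2-1}{x^2+1}\Big)^j\Big|\le\frac{2j}{1+x^2}. \tag{4.8}
$$

If $\sigma$ solves the instance, then $\partial(u_\sigma-v)=O(\tau)$ by (4.6). Lemmas 3.1 and 4.2(b) give $J(u_\sigma)=O(\tau)$.

Suppose there is no solution, and let $C(u)\in\mathcal F_\delta$ with $J(u)\le1$. As all $s_k\ge-17$, we have $|u-v|_h=O(1)$ and $s_k=O(1)$. Also $|v|_h=O(1)$, so Lemma 4.2(a) applies. Write $r_k=\sigma_kr_*+t_k$, where $\sigma_k\in\{0,1\}$ makes $|t_k|$ minimal. Then

$$
J(u)\ge K^{-1}\Big(|\partial(u-v)|^2+\sum_kt_k^2\Big)-Kh .
$$

On the other hand, (4.6) gives

$$
r_*\le r_*\Big|\sum_ka_k\sigma_k-b\Big|\le|\partial(u-v)|+\sum_ka_k|t_k|+O(\eta).
$$

Hence $J(u)\ge1/K$ for every feasible $u$.

The two bounds on $\varepsilon_\delta$ now follow from (4.7). Their difference is at least $\kappa/(K\sqrt{J_0})\ge\eta^4h^n/K\ge h^n\delta^4$. $\square$

## 5. Several ports: a gap of order $\delta^2$

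We first take $m=2$. In this section $\nu=14d$, $q=d-1$ and $\delta=(1-\tau)h\eta/2$.

### 5.1. A matrix quadratic with two admissible values

For real $s$ let

$$
E_s(\xi)=\big((\xi+2\sqrt2)^2+1\big)^2+s\xi^2=\xi^4+8\sqrt2\,\xi^3+(50+s)\xi^2+72\sqrt2\,\xi+81 .
$$

**Lemma 5.1.** *For $s\in\{0,4\}$, all zeros of $E_s$ satisfy $|\operatorname{Im}\xi|\ge1$. If $s=O(1)$ and all zeros satisfy $|\operatorname{Im}\xi|\ge1-2\tau$, then $\operatorname{dist}(s,\{0,4\})=O(\sqrt\tau)$.*

*Proof.* Put $\zeta=\xi+2\sqrt2$ and $t=\sqrt{|s|}$. If $s<0$, then $E_s$ has the factor $\zeta^2+t\zeta+1-2\sqrt2\,t$. Its zeros are real or satisfy $|\operatorname{Im}\zeta|^2\le1-2\sqrt2\,t$. The hypothesis thus forces $t=O(\tau)$.

If $s\ge0$, the zeros of $E_s$ are those of $\zeta^2+1+\mathrm it(\zeta-2\sqrt2)$ and their conjugates. This quadratic has the zeros $\pm\mathrm i$ for $t=0$, and the zeros $\sqrt2+\mathrm i$ and $-\sqrt2-3\mathrm i$ for $t=2$. This proves the first claim.

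In general, let $X+\mathrm iY$ be its zero with the larger imaginary part, so that $Y\ge-t/2$. Then

$$
Y(Y+t)=X^2+1,\qquad X(2Y+t)=2\sqrt2\,t .
$$

It follows that $Y>0$ and that $Y$ is a zero of

$$
f(Y)=(Y^2+tY-1)(2Y+t)^2-8t^2 .
$$

Now $f(1)=t(t-2)^2\ge0$, and $f$ increases strictly on $[1,\infty)$. Hence $Y\le1$. The hypothesis gives $Y\ge1-2\tau$, and so $t(t-2)^2=f(1)-f(Y)=O(\tau)$. $\square$

Up to a small error, $E_s$ is a determinant. Indeed, the matrix

$$
\Psi(\xi)=\xi^2I+\xi\Psi_1+\Psi_0=
\begin{pmatrix}
\xi^2+8\sqrt2\,\xi+50+81h^{-4}&9h^{-2}\xi-4\sqrt2\,h^2\\
9h^{-2}\xi-4\sqrt2\,h^2&\xi^2+h^4
\end{pmatrix}
$$

satisfies

$$
\det\big(\Psi(\xi)+\operatorname{diag}(s,0)\big)=E_s(\xi)+h^4\big(\xi^2+8\sqrt2\,\xi+18+s\big). \tag{5.1}
$$

### 5.2. The feasible set near a reference system

We place a copy of $\Psi$ at each node by setting

$$
R(y)=\omega(y)^2I+\sum_k\omega_k^2\,\ell_k(y)^2\big(\eta(y-k)\Psi_1+\eta^2\Psi_0\big).
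$$

This matrix polynomial is monic of degree $2d$. For $\xi=O(1)$,

$$
R(k+\eta\xi)=\eta^2\omega_k^2\big(\Psi(\xi)+O(\eta h^{-4})\big).
$$

Next we scale the first port, so that only perturbations of the $(1,1)$ entry have an appreciable effect. Take $V$ from (3.1) with $j=3$ and $v_k=\sqrt{a_k/|\omega_k|}$, and define $C_*$ by

$$
\Phi_{C_*}(z)=\frac{h^{2d}}{(1+z^2)^{2d}}\,S(z)R(y)S(z),\qquad
S(z)=\operatorname{diag}\Big(\frac{h^{6d}V(y)}{(1+z^2)^{6d}},\,1\Big).
$$

Such a matrix $C_*$ exists by Section 3.2.

For any $C'$, the $(1,1)$ entry of $U=\Phi_{C'}-\Phi_{C_*}$ has the form

$$
U_{11}(z)=\eta^2h^\nu u(y)/(1+z^2)^\nu
$$

with a real polynomial $u$ of degree less than $\nu$. We write $C'=C(u)$ if all other entries of $U$ vanish. With $\kappa=\eta^2h^{\nu-q}$, (1.4) gives

$$
\|C'-C(\tilde u)\|\ge\kappa\,|u-\tilde u|_h,\qquad\text{with equality if }C'=C(u). \tag{5.2}
$$

We put $s_k(u)=u(k)/(a_k|\omega_k|)$. Then

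$$
\partial u=\sum_k\frac{u(k)}{\omega_k}=\sum_k\operatorname{sign}(\omega_k)\,a_ks_k . \tag{5.3}
$$

For $\sigma\in\{0,1\}^d$, let $u_\sigma$ be the polynomial of degree at most $q$ with $s_k=4\sigma_k$ if $\omega_k>0$, and $s_k=4(1-\sigma_k)$ if $\omega_k<0$. Writing $a_-=\sum_{\omega_k<0}a_k$, we have $u_\sigma=O(1)$ and $\partial u_\sigma=4\big(\sum_ka_k\sigma_k-a_-\big)$.

**Lemma 5.2.** *(a) If $C'\in\mathcal F_\delta$ and $\|C'-C_*\|=O(\kappa)$, then there is $\sigma\in\{0,1\}^d$ with $s_k(u)=s_k(u_\sigma)+O(\sqrt\tau)$ for all $k$.*

*(b) For every $\sigma$ we have $C(u_\sigma)\in\mathcal F_\delta$.*

*Proof.* Let $\|C'-C_*\|=O(\kappa)$, so that $|u|_h=O(1)$. For $\xi=O(1)$, $y=k+\eta\xi$ and $z=\sqrt{1+hy}$, consider

$$
Z_k(\xi)=\frac{(1+z^2)^{2d}}{h^{2d}\eta^2\omega_k^2}\,S(z)^{-1}\Phi_{C'}(z)S(z)^{-1}.
$$

The contribution of $U_{11}$ to $Z_k$ is $u(y)/(\omega_kV(y))^2=s_k+O(\eta h^{-q})$. By (2.1), $U(z)=O(\kappa)$. The other entries of $U$ therefore contribute $O(\kappa\eta^{-2}h^{-8d})=O(h^{5d+1})$. Thus

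$$
Z_k(\xi)=\Psi(\xi)+\operatorname{diag}(s_k,0)+O(h^{5d+1}).
$$

The entries of the main term are $O(h^{-4}+h^{-q})=O(h^{-d-3})$. Since $d\ge2$, (5.1) gives

$$
\det Z_k(\xi)=E_{s_k}(\xi)+O\big((1+|s_k|)h^4\big). \tag{5.4}
$$

(a) By (1.3) and (3.2), the zeros $\xi=O(1)$ of $\det Z_k$ satisfy $|\operatorname{Im}\xi|\ge1-\tau-O(h)$. If $|s_k|$ exceeded a suitable absolute constant, the term $s_k\xi^2$ would dominate (5.4) on $|\xi|=\frac12$. Rouché's theorem would then give a zero inside this circle. Hence $s_k=O(1)$. By Lemma 3.2, all zeros of $E_{s_k}$ satisfy $|\operatorname{Im}\xi|\ge1-2\tau$, and Lemma 5.1 applies.

(b) We have $\det\Phi_{C(u_\sigma)}=h^{16d}(1+z^2)^{-16d}P(y)$, where

$$
P=V^2\det R+\eta^2u_\sigma R_{22}=V^2\omega^4+O(h^{16d})
$$

is monic of degree $16d$. By (5.4) and Lemmas 5.1 and 3.2, $P$ has four zeros within $O(\eta)$ of each node, and they satisfy $|\operatorname{Im}y|\ge\eta(1-O(h))$. The other $12d$ zeros lie within $O(h)$ of zeros of $V$. By (3.2) and the factor $1-\tau$ in $\delta$, all zeros have $|\operatorname{Im}z|\ge\delta$. $\square$

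### 5.3. The non-passive system

Let $v(y)=4(b-a_-)y^q+v_0$, where the constant $v_0=O(1)$ is chosen so that $s_1(v)=-1$. Put $C=C(v)$.

**Proposition 5.3.** *This system is non-passive, and $\|C\|\le10d+O(h)$. For $\sigma\in\{0,1\}^d$ let $\Delta_\sigma=|\sum_ka_k\sigma_k-b|$. Then*

$$
\|C(u_\sigma)-C\|\le K\kappa(\Delta_\sigma+h). \tag{5.5}
$$

*If $C'$ and $\sigma$ are as in Lemma 5.2(a) and $\Delta_\sigma\ne0$, then*

$$
\|C'-C\|\ge\kappa/K. \tag{5.6}
$$

*Hence $\varepsilon_\delta\le Kh\kappa$ if the instance is solvable, and $\varepsilon_\delta\ge\kappa/K$ otherwise. The second bound exceeds the first by at least $h^n\delta^2$.*

*Proof.* We have $\|C-C_*\|=O(\kappa)$, so (5.4) gives $\det Z_1(-2\sqrt2)=-7+O(h^4)$. Thus $\Phi_C$ is indefinite at a real point. In the norm (1.4), $\Phi_C$ differs by $O(h)$ from the diagonal matrix formed by the powers $14d$ and $2d$ of $(z^2-1)/(z^2+1)$. The bound on $\|C\|$ follows from (4.8).

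Since $|\partial(u_\sigma-v)|=4\Delta_\sigma$, Lemma 3.1 and (5.2) give (5.5). For (5.6), formula (5.3) yields $|\partial(u-v)|\ge4\Delta_\sigma-O(\sqrt\tau)\ge1$, and we use Lemma 3.1 and (5.2) again.

Lemma 5.2(a) applies to every feasible $C'$ with $\|C'-C\|\le\kappa$. This gives the bounds on $\varepsilon_\delta$. Their difference is at least $\kappa/(2K)\ge h^n\delta^2$. $\square$

**Remark 5.4.** For fixed $m>2$, replace $\Phi_{C_*}$ by $\operatorname{diag}(\Phi_{C_*},I_{m-2})$. If $\|C'-C_*\|=O(\kappa)$, the trailing block of $\Phi_{C'}$ is $I+O(\kappa)$ by (2.1). Passing to the Schur complement changes the leading $2\times2$ block by $O(\kappa^2)$. This changes $Z_k$ by $O(\kappa^2\eta^{-2}h^{-\nu})=O(\eta^2)$. Therefore (5.4), Lemma 5.2 and Proposition 5.3 remain valid.

## 6. Proofs of the lower bounds

### 6.1. Proof of Theorem 1.2

Choose $h\le2^{-p_0(L)}$ as a power of $4$. For part (b), take it so small that the ratio of the two bounds on $\varepsilon_\delta$ in Proposition 5.3 exceeds $2^{2p(n)+2}$. Then choose $\eta\le h^n$ as a power of $2$ with

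$$
2^{p(n)}\delta^\theta\le h^n/10 .
$$

Both numbers can be taken of length polynomial in $L$. The margin $\delta$ is then rational and less than $1/(16n)$.

The matrix $C$ and the bounds in Propositions 4.3 and 5.3 are obtained from square roots of rational numbers by polynomial arithmetic and by solving linear systems with rational matrices. They can be computed to polynomially many digits in polynomial time.

We round $C$ to a rational matrix. The distance $\varepsilon_\delta$ is $1$-Lipschitz in $C$. The negative eigenvalue of $\Phi_C$ exhibited in the two proofs has modulus at least $2^{-\operatorname{poly}(L)}$. By (2.1), polynomially many digits therefore preserve non-passivity and the bound $\|C\|\le n$. They also suffice to change $\varepsilon_\delta$ by less than $\min(h\kappa,\,h^n\delta^{e_m})/10$.

Before rounding, the bounds for solvable and unsolvable instances are $h^n\delta^{e_m}$ apart. The error allowed in (a) is at most one tenth of this gap, so comparing the approximation with the midpoint of the two bounds decides Subset Sum. By the choice of $h$, an approximation as in (b) decides it as well. $\square$

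### 6.2. Proof of Theorem 1.3

(a) Fix $d=2$, $a_1=a_2=1$ and an admissible $h$. As $\eta$ varies, we obtain every sufficiently small $\delta$. Let $\bar u$ be the mean of $u_{(0,0)}$ and $u_{(1,1)}$. Then $C(\bar u)$ is the midpoint of two matrices in $\mathcal F_\delta$, whose norms are at most $n$ by (4.8).

Let $m=1$. If $\|C(u)-C(\bar u)\|\le\kappa\eta h^{q+1}$, then $u-\bar u=O(\eta h)$ by Lemma 3.1. Hence $r_k=r_*/2+O(\tau)$ and $s_k=O(\tau)$. This violates (4.1), so $C(u)\notin\mathcal F_\delta$ by Lemma 4.2(a).

Let $m\ge2$. If $\|C'-C(\bar u)\|\le\kappa h^{q+1}$, then $s_k=2+O(h)$ by (5.2) and Lemma 3.1. So $C'\notin\mathcal F_\delta$ by Lemma 5.2(a).

In both cases the midpoint has distance at least $2c\,\delta^{e_m}$ from $\mathcal F_\delta$, with $c>0$ independent of $\delta$. If a convex set has Hausdorff distance $t$ from $\mathcal F_\delta\cap\{\|C\|\le n\}$, then this midpoint lies within $2t$ of $\mathcal F_\delta$. Hence $t\ge c\,\delta^{e_m}$.

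(b) Take $m=2$, $a_k=2^{k-1}$ and $b=1$, so that exactly one $\sigma$ is a solution. By (5.5), all $C(u_\sigma)$ lie in an open ball of radius $O(\kappa)$ about $C$. By Lemma 5.2, the closure of this ball meets $\mathcal F_\delta$ in $2^d$ disjoint nonempty compact sets, one for each $\sigma$.

In each of these sets, a point nearest to $C$ lies in the open ball. It is therefore a local minimizer of (1.1). By (5.6), $2^d-1$ of these minimizers have distance at least $\kappa/K$ from $C$, whereas $\varepsilon_\delta\le Kh\kappa$. The claim follows for small $h$. $\square$

**Remark 6.1.** The contraction in Section 2.3 shows that, for fixed $n$, the convex set $\mathcal K_\delta\cap\{\|C\|\le n\}$ lies within Hausdorff distance $O(\delta^{e_m})$ of $\mathcal F_\delta\cap\{\|C\|\le n\}$. The order in Theorem 1.3(a) is thus exact.
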